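# A Short Proof of the Identification Criteria for Shift Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift intervention replaces the natural value of a treatment by a function of that value. Sani, Lee and Shpitser (2020) gave graphical criteria for identifying responses to two kinds of shift intervention in hidden variable models: shift interventions as policies (SIPs) and shift interventions on the treated (SITs). Their proofs draw on the theory of hedges, path interventions and nested Markov models.

We give one elementary proof for both kinds, which imports no identification result. Soundness follows by grouping structural equations by district. Completeness follows from a single pair of models, linear modulo 2, with a strictly positive observed distribution. This yields the SIP theorem and both identifying formulas as published. The published SIT criterion is neither sufficient nor necessary as worded, as we show on graphs with at most four vertices, and we prove it in corrected form.

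## 1 INTRODUCTION

Causal inference asks when the response to a hypothetical intervention can be computed from observed data. For interventions that set variables to constants (Pearl, 2009), the question is settled by the ID algorithm (Tian and Pearl, 2002; Shpitser and Pearl, 2006).

Other interventions depend on the value a treatment would have taken naturally. *Additive interventions* were related to the effect of treatment on the treated (ETT) by Shpitser and Pearl (2009). *Natural value regimes* were studied by Richardson and Robins (2013). *Shift interventions* on several treatments were treated by Sani, Lee and Shpitser (2020), henceforth SLS, and extended to *cross-world policies*, which we do not consider, by Weber et al. (2020).

The main result of SLS is the characterization of identified SIPs and SITs under hidden variables, their Theorems 3 and 4. Their soundness argument adapts the inductive proof for the ID algorithm in (Richardson et al., 2023). Their completeness argument treats three obstructions separately. It uses hedges (Shpitser and Pearl, 2006), non-identification theorems for path and edge interventions (Shpitser and Tchetgen Tchetgen, 2016; Shpitser and Sherman, 2018), and extended graphs (Malinsky et al., 2019).

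Another route is the general theory of nested counterfactuals (Correa et al., 2021). It needs a theorem that inconsistent counterfactual factors are not identified, and a lemma that carries non-identification from an ancestral set to a margin. One must then still sum over natural treatment values, and an identified sum can have unidentified terms (see Park and Lee, 2026, Section 4).

In this paper we show that all the obstructions are one obstruction: some district uses both the shifted and the unshifted value of the same treatment. One explicit construction shows that this destroys identification. It works directly with the law of the outcomes, and needs no minimal subgraph and no analysis of how paths overlap.

Several ingredients are old. Lemma 1 is due to Tian and Pearl (2002), and our soundness argument is a direct case of the factorization of Correa et al. (2021). The obstruction is a form of their inconsistent factor. It includes recanting witnesses (Avin et al., 2005) and recanting districts (Shpitser, 2013), and parallels the ETT conditions of Shpitser and Pearl (2009, Theorems 2 and 3). Parity counterexamples appear in (Shpitser and Pearl, 2006), and masking by pairwise shared coins in (Chaum, 1988). SLS, following Shpitser and Sherman (2018), also use product state spaces to carry information to the outcomes. Our contribution is the single construction that replaces the case analysis and its supporting theory, together with the corrected SIT criterion.

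## 2 PRELIMINARIES

Consider a structural causal model on a directed acyclic graph (DAG) $\mathcal G(V\cup H)$, with $V$ observed and $H$ hidden. Each variable is a function of its parents and its own noise term, and the noise terms are independent. Observed state spaces are finite; densities are treated at the end of the Supplement.

The *latent projection* $\mathcal G$ (Verma and Pearl, 1990) has vertex set $V$. It has an edge $V_i\to V_j$ if there is a directed path from $V_i$ to $V_j$ whose interior vertices are hidden. It has an edge $V_i\leftrightarrow V_j$ if some hidden vertex has such paths to both. Parents, children and paths refer to $\mathcal G$ unless stated otherwise. A path contains its endpoints and may be a single vertex.

Substituting out the hidden variables gives equations

$$V_i=g_i(\mathrm{pa}(V_i),\epsilon_i),\tag{1}$$

where $\epsilon_i$ is a tuple of noise terms. For $i\ne j$, the tuples $\epsilon_i$ and $\epsilon_j$ share a term only if $V_i\leftrightarrow V_j$.

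Fix disjoint sets of treatments $A\subseteq V$ and outcomes $Y\subseteq V$. Let $Y^*$ be the set of vertices with a directed path to $Y$, listed in a topological order $V_1,\dots,V_n$. By a *district* we mean a bidirected-connected component of the induced subgraph $\mathcal G_{Y^*}$. The *kernel* of a district $D$ is the following function of a value $v$ of $Y^*$:

$$q_D(v)\equiv\prod_{V_i\in D}p(v_i\mid v_1,\dots,v_{i-1}).$$

### Shift Interventions and Their Readers

Fix a function $f_T$ from the state space of $T$ to itself for each $T\in A$. The responses to the SIP and to the SIT are defined recursively by

$$V_i(f)\equiv g_i\big(\{f_T(T(f))\}_{T\in \mathrm{pa}(V_i)\cap A},\ \{W(f)\}_{W\in \mathrm{pa}(V_i)\setminus A},\ \epsilon_i\big),\tag{2}$$

$$V_i(f(A))\equiv g_i\big(\{f_T(T)\}_{T\in \mathrm{pa}(V_i)\cap A},\ \{W(f(A))\}_{W\in \mathrm{pa}(V_i)\setminus A},\ \epsilon_i\big).\tag{3}$$

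Thus a SIP shifts the value that $T$ takes after earlier shifts, while a SIT shifts its factual value. The *response* is $Y(f)$ or $Y(f(A))$, respectively.

As in SLS, the shift functions are unrestricted. The response is *identified* if, for all state spaces and all $f$, any two models on $\mathcal G(V\cup H)$ with the same strictly positive $p(V)$ give it the same law.

We treat both types at once by means of two sets $S$ and $N$.

- For a SIP, $S\equiv Y^*$ and $N\equiv\emptyset$.
- For a SIT, $S$ consists of the vertices with a directed path to $Y$ that contains no treatment. The set $N$ consists of those with a directed path to $Y$ that contains a treatment.

In both cases $Y\subseteq S$ and $S\cup N=Y^*$. The two sets may overlap.

For $T\in A\cap Y^*$, the *shifted readers* of $T$ are its children in $S$. The *unshifted readers* of $T$ are its children in $N$, together with $T$ itself.

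## 3 IDENTIFICATION WITHOUT HIDDEN VARIABLES

When $H$ is empty, the only danger is that one variable reads a treatment both ways.

**Theorem 1** *Suppose $H=\emptyset$. The response is identified if and only if no vertex of $S\cap N$ has a parent in $A$. In that case its law is*

$$\sum_{Y^*\setminus Y}\ \prod_{V_i\in S}p\big(v_i\mid \{f_T(v_T)\}_{T\in\mathrm{pa}(V_i)\cap A},\,v_{\mathrm{pa}(V_i)\setminus A}\big)\prod_{V_i\in Y^*\setminus S}p\big(v_i\mid v_{\mathrm{pa}(V_i)}\big).$$

*In particular, every SIP is identified.*

For example, take a SIT in the chain $A_1\to Y_1\to A_2\to Y_2$, with $Y=\{Y_1,Y_2\}$. Here $Y_1\in S\cap N$, so identification fails. To see this directly, let $A_1,U$ be fair bits and let $e,e'$ be Bernoulli$(1/3)$, all independent. For $\theta\in\{0,1\}$ set, modulo 2,

$$Y_1=U+\theta A_1,\qquad A_2=Y_1+e,\qquad Y_2=A_2+e'.$$

The bit $U$ masks $\theta$, so the observed law does not depend on $\theta$. Now let the shift flip $A_1$ and leave $A_2$ alone. The two outcomes then sum to $\theta+e+e'$, whose law depends on $\theta$. Our completeness proof stretches this example along a bidirected path.

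## 4 IDENTIFICATION WITH HIDDEN VARIABLES

With hidden variables, districts take the place of single vertices. The following is our main theorem.

**Theorem 2** *Fix a DAG $\mathcal G(V\cup H)$, disjoint sets $A,Y\subseteq V$, and either type of shift intervention. The response is identified if and only if no district contains both a shifted and an unshifted reader of the same treatment. In that case its law is*

$$\sum_{Y^*\setminus Y}\ \prod_{D}q_D(v^D),\tag{4}$$

*where $D$ ranges over districts, and $v^D$ is $v$ with $v_T$ replaced by $f_T(v_T)$ for each treatment $T$ that has a shifted reader in $D$.*

For a SIP, the only unshifted reader of $T$ is $T$, and all its children in $Y^*$ are shifted readers. Theorem 2 then reads as follows.

**Corollary 1 (Theorem 3 of SLS)** *$p(Y(f))$ is identified if and only if no district contains a treatment together with one of its children. It is then given by (4), with the treatments in $A\cap\mathrm{pa}(D)$ shifted in $q_D$.*

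The main text of SLS imposes this condition on "some" district. Their proof imposes it on every district, as we do.

As an example, take the front-door graph $T\to M\to Y$, $T\leftrightarrow Y$. The readers $T$ and $M$ lie in different districts, and (4) gives $\sum_{t,m}p(t)\,p(y\mid t,m)\,p(m\mid f_T(t))$.

For SITs, the theorem can be restated in the path language of SLS. Let $\pi_Y$ be the set of directed paths from a treatment to an outcome that contain no other treatment. Let $\pi_A$ be the set of directed paths from a treatment to another treatment in $Y^*$.

**Corollary 2 (Theorem 4 of SLS, corrected)** *$p(Y(f(A)))$ is identified if and only if the following hold.*

1. *No edge begins both a path in $\pi_Y$ and a path in $\pi_A$.*
2. *No path in $\pi_Y$ has its first two vertices in one district.*
3. *If a path in $\pi_Y$ and a path in $\pi_A$ start at the same treatment, their second vertices lie in different districts.*

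*It is then given by (4), with $T$ shifted in $q_D$ exactly when an edge from $T$ into $D$ begins a path in $\pi_Y$.*

### Differences From The Published SIT Criterion

The formula in Corollary 2 is that of SLS, but the conditions differ. SLS use the directed paths from $A$ to $A\cup Y$ with no interior vertex in $A\cup Y$. Their second condition forbids any child of a treatment in its district. Their third does not require the two paths to start at the same treatment. Each change we make is forced by an example.

*Paths to treatments must be allowed to pass through outcomes.* The chain in Section 3 satisfies all three published conditions, since its only such paths are $A_1\to Y_1$ and $A_2\to Y_2$. Yet its SIT is not identified. This also contradicts Theorem 2 of SLS.

*Treatments outside $Y^*$ must be ignored.* The graph $A_1\to W\to Y$, $W\to A_2$ violates the first published condition. But $A_2$ plays no role, and the response has law $\sum_{a_1}p(a_1)\,p(y\mid f_{A_1}(a_1))$.

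*Only children in $S$ matter in the second condition.* The graph $A_1\to A_2\to Y$, $A_1\leftrightarrow A_2$ violates the published version. But the response has law $\sum_{a_2}p(a_2)\,p(y\mid f_{A_2}(a_2))$.

*The paths in the third condition must share their treatment.* The graph $A_1\to W\to A_2\to Y$, $W\leftrightarrow Y$ violates the published version. But the response has law $\sum_{a_1,w,a_2}p(a_1,w,a_2)\,p(y\mid a_1,w,f_{A_2}(a_2))$.

For a single treatment the two criteria coincide. If no outcome is an ancestor of a treatment in $Y^*$, as is the case with a single outcome, the published conditions imply ours: truncate each path when it next meets $A\cup Y$. The published sufficiency claim therefore holds in that case.

### A Note On State Spaces

Our counterexamples use vectors of bits, just as those of SLS use Cartesian products. Some freedom in the state spaces is unavoidable.

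Consider $C\to M\to T\to Y$ with $T\leftrightarrow C\leftrightarrow Y$ and $A=\{T\}$. The criterion fails, but the law of $Y(t)$, the response to setting $T$ to a constant $t$, is identified (Shpitser and Pearl, 2009, Figure 3). If $T$ is binary, then $P(Y(t)=y,\,T\ne t)=P(Y(t)=y)-p(y,t)$ determines the response to every shift. So completeness would be false if all treatments were required to be binary.

## 5 CONCLUSIONS

A shift response is identified exactly when each district sees a single value of each treatment. If so, every district contributes its ordinary kernel, evaluated at a modified argument. If not, coins shared along a bidirected path can hide a parameter that the shift reveals. This gives the SIP theorem of SLS and the correct form of their SIT theorem by the same argument.

## 6 Supplement

Part A records two standard facts, with proofs. Part B proves Theorem 2 and deduces the other statements.

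### 6.1 A. Latent Projections and District Kernels

**Passing between the DAG and its projection.** In (1), $\epsilon_i$ consists of the noise of $V_i$ and the noise of each hidden vertex that reaches $V_i$ by a directed path with hidden interior. The same substitution turns the recursive definitions of SIPs and SITs on $\mathcal G(V\cup H)$ into (2) and (3). Different districts use disjoint sets of noise terms, so their noises are mutually independent.

Conversely, take equations (1) driven by independent bits, each used by one vertex or by the two ends of one bidirected edge. Such equations arise from a model on the given DAG $\mathcal G(V\cup H)$. Place each shared bit in the noise of a hidden vertex that witnesses its edge, and let every hidden variable be the tuple of its own noise and its parents' values in that DAG. Each $V_i$ can then read all the arguments of $g_i$.

**Kernels.** For a value $v$ of $Y^*$, let $E_i(v)$ be the event $\{g_i(v_{\mathrm{pa}(V_i)},\epsilon_i)=v_i\}$.

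**Lemma 1 (Tian and Pearl, 2002)** *If $p(V)$ is strictly positive, then $P\big(\bigcap_{V_i\in D}E_i(v)\big)=q_D(v)$ for every district $D$ and every $v$.*

*Proof:* Solving (1) in order shows that $\{V_1=v_1,\dots,V_i=v_i\}=E_1(v)\cap\dots\cap E_i(v)$. For $V_i\in D$, independence across districts therefore gives

$$p(v_i\mid v_1,\dots,v_{i-1})=P\Big(E_i(v)\ \Big|\bigcap_{j<i,\ V_j\in D}E_j(v)\Big).$$

Multiply over $V_i\in D$. □

The event in Lemma 1 says that $D$ takes the value $v_D$ when its outside parents are set according to $v$. This interventional distribution is the intrinsic kernel that SLS write as $q_D(D\mid W_D)$ (Richardson et al., 2023). We use this fact only to match their notation.

### 6.2 B. Proofs

**Theorem 2** *The response is identified if and only if no district contains both a shifted and an unshifted reader of the same treatment. In that case its law is (4).*

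*Proof of soundness:* Assume the condition. We first show that the response is the $Y$-part of the solution $\tilde V$ of the following system on $Y^*$:

$$\tilde V_i=\begin{cases}g_i\big(\{f_T(\tilde T)\}_{T\in\mathrm{pa}(V_i)\cap A},\ \{\tilde W\}_{W\in\mathrm{pa}(V_i)\setminus A},\ \epsilon_i\big)&\text{if }V_i\in S,\\[2pt] g_i\big(\{\tilde W\}_{W\in\mathrm{pa}(V_i)},\ \epsilon_i\big)&\text{otherwise.}\end{cases}\tag{5}$$

For a SIP this is (2). For a SIT, every parent of a vertex in $N$ lies in $N$. A parent of a vertex in $S$ lies in $N$ if it is a treatment, and in $S$ if it is not. By the condition, a vertex of $S\cap N$ has no treatment parent, so all its parents lie in $S\cap N$. Induction gives $W(f(A))=W$ on $S\cap N$. We may therefore put $\tilde W=W(f(A))$ on $S$ and $\tilde W=W$ on $N$. The two lines of (5) are then (3) and (1).

Now $\tilde V=v$ holds exactly when $v$ satisfies every equation of (5). Consider the equations of one district $D$, and a treatment $T\in Y^*$.

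- If $T$ has no shifted reader in $D$, these equations involve $T$ only through $v_T$.
- If it has one, then $T\notin D$ and no child of $T$ in $D$ lies in $N$. All these children lie in $S$, so the equations involve $T$ only through $f_T(v_T)$.

Hence $v$ satisfies the equations of $D$ exactly on the event $\bigcap_{V_i\in D}E_i(v^D)$. By independence across districts and Lemma 1, $P(\tilde V=v)=\prod_Dq_D(v^D)$. Summing over $Y^*\setminus Y$ gives (4). □

*Proof of completeness:* Suppose the condition fails for $T$. Then there are vertices $C_0,\dots,C_k\in Y^*$, with $k\ge1$, such that $C_0$ is an unshifted reader of $T$, $C_k$ is a shifted reader of $T$, and consecutive vertices are equal or joined by a bidirected edge.

For each $j$, choose a directed path $P_j$ from $C_j$ to an outcome $Y_j$. For a SIT we have $C_0\in N$ and $C_k\in S$, so we take $P_0$ to contain a treatment and $P_k$ to contain none. The paths may overlap in any way, and the $Y_j$ need not be distinct.

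**The models.** Arithmetic on bits is modulo 2. Every $W\in V$ is a vector of bits $W[0],\dots,W[k]$, and $T$ has one extra bit $T[*]$. The noise consists of the following independent bits:

- a fair bit $K$, private to $T$;
- fair bits $U_1,\dots,U_k$, with $U_j$ available to $C_{j-1}$ and $C_j$;
- a Bernoulli$(1/3)$ error $e_{W,j}$, private to $W$, for every $W$ and $j$.

For $\theta\in\{0,1\}$, the model $M_\theta$ sets $T[*]=K$ and

$$W[j]=e_{W,j}+\begin{cases}b_j&\text{if }W=C_j,\\ W'[j]&\text{if }W'\to W\text{ is an edge of }P_j,\\ 0&\text{if }W\text{ is not on }P_j,\end{cases}$$

where

$$b_0=U_1+\theta\,T[*],\qquad b_j=U_j+U_{j+1}\quad(0<j<k),\qquad b_k=U_k+\theta\,T[*].$$

So $C_j$ computes $b_j$, and coordinate $j$ carries it along $P_j$. Each of $C_0$ and $C_k$ is $T$ or a child of $T$, so it may use $T[*]$. By Part A, these equations arise from a model on $\mathcal G(V\cup H)$. The errors can produce any pattern of numbered bits, whatever $K$ and $U$ are, so $p(V)$ is strictly positive.

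**The observed laws agree.** Put $U'_j=U_j+\theta K$. With no intervention,

$$b_0=U'_1,\qquad b_j=U'_j+U'_{j+1}\quad(0<j<k),\qquad b_k=U'_k.$$

Thus $V$ is a function of $(K,U',e)$. Neither this function nor the law of $(K,U',e)$ depends on $\theta$.

**The responses differ.** Let $f_T$ flip $T[*]$ and keep the numbered bits, and let all other shifts be the identity. No shift alters a numbered bit. Unwinding (2) or (3) backwards along $P_j$ therefore shows that bit $j$ of the response of $Y_j$ is

$$R_j=\tilde b_j+\sum_{W\in P_j}e_{W,j},$$

where $\tilde b_j$ is the value of $b_j$ reached at the start of the path. These values are as follows.

- For $0<j<k$, $\tilde b_j=U_j+U_{j+1}$, since $b_j$ depends only on noise.
- $\tilde b_0=U_1+\theta K$. For a SIP, $C_0=T$ uses its own bit $K$. For a SIT, the recursion (3) switches to factual values when it meets a treatment on $P_0$.
- $\tilde b_k=U_k+\theta(K+1)$. The recursion reaches the counterfactual version of $C_k$; for a SIT this is because $P_k$ contains no treatment. That version receives $T$ through $f_T$.

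Each $U_j$ occurs twice in $\sum_j\tilde b_j$, and so does $\theta K$. Hence

$$R_0+\dots+R_k=\theta+\sum_{j=0}^k\sum_{W\in P_j}e_{W,j}.$$

The errors on the right are distinct. If there are $m$ of them, then

$$\mathbb E\big[(-1)^{R_0+\dots+R_k}\big]=(-1)^\theta\,3^{-m}.$$

So $M_0$ and $M_1$ give the response different laws. □

*Proof of Theorem 1:* Districts are single vertices, and $q_{\{V_i\}}(v)=p(v_i\mid v_{\mathrm{pa}(V_i)})$. Since $T$ is not its own child, a vertex reads $T$ both ways exactly when it is a child of $T$ in $S\cap N$. Apply Theorem 2. □

*Proof of Corollaries 1 and 2:* Corollary 1 is the case $S=Y^*$, $N=\emptyset$. For a SIT, an edge $T\to W$ out of a treatment begins a path in $\pi_Y$ exactly when $W\in S$. It begins a path in $\pi_A$ exactly when $W\in N$. So condition 2 of Corollary 2 says that no shifted reader of $T$ shares a district with $T$. Condition 3 says that none shares a district with a child of $T$ in $N$. Together they are the condition of Theorem 2, and condition 1 follows from condition 3. □

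**Densities.** Formula (4) also holds for densities with respect to a product of $\sigma$-finite measures, under three assumptions:

- given the hidden noise terms $u_i$ in $\epsilon_i$, the variable $g_i(x,\epsilon_i)$ has a jointly measurable density $\kappa_i(\cdot\mid x,u_i)$;
- $p(V)>0$ almost everywhere;
- preimages of null sets under each $f_T$ are null.

In the proofs of Lemma 1 and of soundness, replace $P\big(\bigcap_{V_i\in I}E_i(v)\big)$ by $Q_I(v)\equiv\mathbb E\prod_{V_i\in I}\kappa_i(v_i\mid v_{\mathrm{pa}(V_i)},u_i)$. This quantity factorizes across districts, and it is the density of $I$ when $I=\{V_1,\dots,V_i\}$. The same telescoping product gives $Q_D=q_D$ almost everywhere. Conditioning on the hidden noise shows that the solution of (5) has density $\prod_DQ_D(v^D)$. By the third assumption, $v^D$ avoids the exceptional null set for almost every $v$, and (4) follows with an integral in place of the sum.
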